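# A Duality Proof of a Corrected Error Estimate for Wave Control via Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the generalization error estimate of García-Cervera, Kessler and Periago for boundary control of the wave equation by physics-informed neural networks. As printed, the estimate is false, both for an arbitrary classical solution and for the control of minimal norm. We prove it, with the same norms and error terms, for the exact control nearest to the computed one, assuming that the system is exactly controllable. The proof consists of one orthogonal projection and one Green identity. Under the classical multiplier condition, controllability need not be assumed. Under a slightly stronger observability assumption, the exact solution can be taken classical whenever a classical solution exists.

**Keywords** Exact controllability · Physics-informed neural networks · Generalization error · Duality

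**Mathematics Subject Classification** 93B05 · 93C20 · 65M15

## 1 Introduction

Since the work of Lions [10], boundary controls for waves have been studied by testing the controlled equation against its free solutions. Physics-informed neural networks (PINNs) offer a more recent way of computing such controls. García-Cervera, Kessler and Periago [5] train a network on the residuals of the equation and of its initial, boundary and final conditions, and take its trace as the control. Following Mishra and Molinaro [11], their main result [5, Theorem 3.1] bounds the errors in control and state by training and quadrature errors. Its proof splits the error into two auxiliary wave problems. A quoted bound on the cost of control is applied to the first, and a quoted non-homogeneous energy estimate to the second.

The goal of this paper is a simpler proof. However, **the theorem as printed is false, so it cannot be proved in that form** (Proposition 4.1). Exact controls are not unique, and the loss does not prefer any of them. The exact solution in the estimate must therefore be allowed to depend on the trained network.

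With this change, we prove both error bounds in every dimension, whenever the wave equation is exactly controllable (Theorem 3.1). No auxiliary problem is solved, and neither of the two lemmas of [5] is used. Both bounds are read off from a single identity. The two trace inequalities that enter are proved in Lemma 3.1. Corollary 3.1 recovers classical solutions if one exists and observability holds on a slightly smaller region.

Exact controllability is the scope announced in [5], where it is secured by the geometric control condition. We do not reprove the theorem of Bardos, Lebeau and Rauch [1] that this condition implies controllability. Under the multiplier condition, our proof needs no controllability theorem at all. In general, observability cannot be bypassed: for approximately controllable systems, the residual estimate itself implies observability in every longer time (Proposition 4.2).

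The tools are classical. Transposition and the description of exact controls by orthogonality are as in [10], and the multiplier computation is that of Ho [7], Lions [10] and Komornik [8]. Among related works, Münch and Trélat [12] use least-squares residuals to measure the deviation from controlled trajectories. Kurbanov, Phung and Tran [9] analyze PINNs for internal and bilinear control in terms of the set of admissible pairs, with stronger norms in the loss. Hien [6] combines Green's identity with an orthogonal splitting of the error for interior controls built from neural adjoint states. Quang and Mai [14] handle non-uniqueness in parabolic problems by Tikhonov regularization. Our contribution is the correction of the estimate in [5] and its short proof.

## 2 Problem Setup and the PINN Algorithm

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary $\partial\Omega=\Gamma_D\sqcup\Gamma_C$ and outer unit normal $\nu$. We write $Q_T$, $\Sigma$, $\Sigma_D$ and $\Sigma_C$ for the products of $\Omega$, $\partial\Omega$, $\Gamma_D$ and $\Gamma_C$ with $(0,T)$. We set $\Box=\partial_t^2-\Delta$ and denote the $L^2(S)$ norm by $\|\cdot\|_S$.

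The space $H_0^1(\Omega)$ carries the norm $\|\nabla f\|_\Omega$, and $H^{-1}(\Omega)$ the dual norm. Let $H=L^2(\Omega)\times H^{-1}(\Omega)$, and let $\kappa$ be the constant in Poincaré's inequality $\|f\|_\Omega\le\kappa\|\nabla f\|_\Omega$.

### 2.1 Wave Equation

Given $y^0,y^1\in C(\overline\Omega)$, consider

$$
\Box y=0\ \text{in }Q_T,\qquad (y,y_t)(0)=(y^0,y^1),\qquad y=0\ \text{on }\Sigma_D,\qquad y=u\ \text{on }\Sigma_C. \tag{1}
$$

We call $u\in L^2(\Sigma_C)$ an *exact control* if

$$
y(T)=y_t(T)=0. \tag{2}
$$

Solutions are understood by transposition, as recalled in Sect. 3.2. A solution is *classical* if it belongs to $C^2(\overline{Q_T})$.

### 2.2 The Algorithm

The method of [5] has four steps.

**Step 1: Neural Network.** The state is represented by a network $\hat y\in C^2(\overline{Q_T})$, for instance with activation $\tanh$. It has six residuals:

$$
\begin{aligned}
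r_1&=\Box\hat y, & r_3&=\hat y(0)-y^0, & r_5&=\hat y(T),\\
r_2&=\hat y|_{\Sigma_D}, & r_4&=\hat y_t(0)-y^1, & r_6&=\hat y_t(T).
\end{aligned}
$$

We write $\|r_i\|$ for the $L^2$ norm of $r_i$ on its domain.

**Step 2: Training Dataset.** In the domain of $r_i$ one chooses nodes $p_{ij}$ and weights $w_{ij}>0$, $1\le j\le N_i$.

**Step 3: Loss Function.** The training errors and the loss are

$$
\mathcal E_{\mathrm{train},i}=\Big(\sum_{j=1}^{N_i}w_{ij}|r_i(p_{ij})|^2\Big)^{1/2},\qquad \mathcal L=\sum_{i=1}^6\mathcal E_{\mathrm{train},i}^2. \tag{3}
$$

**Step 4: Training Process.** One minimizes $\mathcal L$ and returns $\hat u=\hat y|_{\Sigma_C}$.

## 3 Estimates on Generalization Error

The generalization errors relative to a solution $(y,u)$ of (1)–(2) are

$$
\mathcal E_{\mathrm{gener}}(u)=\|u-\hat u\|_{\Sigma_C},\qquad
\mathcal E_{\mathrm{gener}}(y)=\max_{0\le t\le T}\|(y-\hat y,\,y_t-\hat y_t)(t)\|_H .
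$$

The second is the norm of $C([0,T];L^2)\cap C^1([0,T];H^{-1})$ used in [5].

### 3.1 Quadrature Errors

As in [5, 11], the quadrature rules are assumed to satisfy

$$
\big|\,\|r_i\|^2-\mathcal E_{\mathrm{train},i}^2\big|\le C_{q,i}N_i^{-\alpha_i}, \tag{4}
$$

where $\alpha_i>0$ and $C_{q,i}$ depends on the integrand $r_i^2$. Since $\sqrt{a+b}\le\sqrt a+\sqrt b$,

$$
\mathcal R:=\sum_{i=1}^6\|r_i\|\ \le\ \mathcal B:=\sum_{i=1}^6\Big(\mathcal E_{\mathrm{train},i}+C_{q,i}^{1/2}N_i^{-\alpha_i/2}\Big). \tag{5}
$$

The claim of [5, Theorem 3.1] is that both generalization errors are at most $C(\Omega,T)\,\mathcal B$ for a classical solution fixed in advance.

### 3.2 Wave Equation

Let $(e_k)$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta e_k=\omega_k^2e_k$ and $0<\omega_1\le\omega_2\le\cdots$. Let $\mathcal F$ be the linear span of the functions $e_k\cos\omega_kt$ and $e_k\sin\omega_kt$. Each $\varphi\in\mathcal F$ is smooth, solves $\Box\varphi=0$, vanishes on $\partial\Omega$ and has constant energy

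$$
\|\varphi\|_E^2=\|\nabla\varphi(t)\|_\Omega^2+\|\varphi_t(t)\|_\Omega^2 .
$$

Put $[z,\varphi](t)=\langle z_t(t),\varphi(t)\rangle-\int_\Omega z(t)\varphi_t(t)$. For each $t$, the pairs $(\varphi,\varphi_t)(t)$ are dense in $H_0^1\times L^2$. Hence

$$
\|(z,z_t)(t)\|_H=\sup\big\{[z,\varphi](t):\ \varphi\in\mathcal F,\ \|\varphi\|_E\le1\big\}. \tag{6}
$$

For $z\in C^2(\overline{Q_T})$, Green's formula gives

$$
[z,\varphi](t)=[z,\varphi](0)+\int_0^t\!\!\int_\Omega\varphi\,\Box z-\int_0^t\!\!\int_{\partial\Omega}z\,\partial_\nu\varphi . \tag{7}
$$

For initial data in $H$ and $u\in L^2(\Sigma_C)$, the transposition solution of (1) is defined by inserting the data of (1) into the right side of (7). By (8) below, this determines $(y,y_t)\in C([0,T];H)$.

**Lemma 3.1** *There is $K=K(\Omega,T)$ such that*

$$
\|\partial_\nu\varphi\|_\Sigma\le K\|\varphi\|_E,\qquad\varphi\in\mathcal F. \tag{8}
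$$

*Suppose also that one of the following conditions holds.*

* *(A) Exact controllability: every initial state in $H$ has an exact control.*
* *(B) Multiplier condition: for some $x_0\in\mathbb R^d$, the set $\Gamma_C$ contains $\{x\in\partial\Omega:(x-x_0)\cdot\nu>0\}$, and $T>2\rho$, where $\rho=\max_{\overline\Omega}|x-x_0|$.*

*Then there is $C_o=C_o(\Omega,\Gamma_C,T)$ such that*

$$
\|\varphi\|_E\le C_o\|\partial_\nu\varphi\|_{\Sigma_C},\qquad\varphi\in\mathcal F. \tag{9}
$$

*Proof* Let $h(x)$ be a smooth vector field, $c$ a constant, and $m=2h\cdot\nabla\varphi+c\varphi$. Multiply $\Box\varphi=0$ by $m$ and integrate by parts. Since $\varphi_t=0$ and $\nabla\varphi=(\partial_\nu\varphi)\nu$ on $\Sigma$,

$$
\int_\Sigma (h\cdot\nu)|\partial_\nu\varphi|^2=\int_\Omega\varphi_t m\,\Big|_0^T+\int_{Q_T}\Big(2\sum_{i,j}\partial_ih_j\,\partial_i\varphi\,\partial_j\varphi+(\operatorname{div}h-c)\big(\varphi_t^2-|\nabla\varphi|^2\big)\Big).
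$$

The right side is bounded by a constant times $\|\varphi\|_E^2$. Taking $c=0$ and $h=\nu$ on $\partial\Omega$ gives (8).

Assume (A). If $v$ is an exact control for $(a,b)\in H$, then (7) gives

$$
\langle b,\varphi(0)\rangle-\int_\Omega a\,\varphi_t(0)=\int_{\Sigma_C}v\,\partial_\nu\varphi .
$$

Thus the set $\{(\varphi,\varphi_t)(0):\varphi\in\mathcal F,\ \|\partial_\nu\varphi\|_{\Sigma_C}\le1\}$ is weakly bounded in $H_0^1\times L^2$. By the uniform boundedness principle it is bounded, which is (9).

Assume (B), and take $h=x-x_0$ and $c=d-1$. The integral over $Q_T$ then equals $T\|\varphi\|_E^2$. Since $2\int_\Omega\varphi\,h\cdot\nabla\varphi=-d\|\varphi\|_\Omega^2$, we have

$$
\|m\|_\Omega^2=4\|h\cdot\nabla\varphi\|_\Omega^2-(d^2-1)\|\varphi\|_\Omega^2\le4\rho^2\|\nabla\varphi\|_\Omega^2 .
$$

Therefore $|\int_\Omega\varphi_tm|\le\rho\|\varphi\|_E^2$, and

$$
(T-2\rho)\|\varphi\|_E^2\le\int_\Sigma(h\cdot\nu)|\partial_\nu\varphi|^2\le(T+2\rho)\|\varphi\|_E^2 . \tag{10}
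$$

The middle term is at most $\rho\|\partial_\nu\varphi\|_{\Sigma_C}^2$, so (9) holds with $C_o^2=\rho/(T-2\rho)$. □

Condition (A) covers the setting of [5]. Indeed, by [1] it holds if $\Gamma_C$ is open, $\partial\Omega$ has no contact of infinite order with its tangent lines, and every generalized ray meets $\Sigma_C$ at a nondiffractive point.

We now state the main result. Set $M=\max\{1,\kappa,\kappa\sqrt T,K\}$.

**Theorem 3.1** *Assume (A), (B), or just (9), and suppose that (1)–(2) has a solution. Let $\hat y\in C^2(\overline{Q_T})$ satisfy (4). Then there is a unique exact control $u$ nearest to $\hat u$ in $L^2(\Sigma_C)$. This control and its state $y$ satisfy*

$$
\mathcal E_{\mathrm{gener}}(u)\le C_oM\,\mathcal B,\qquad \mathcal E_{\mathrm{gener}}(y)\le(1+KC_o)M\,\mathcal B. \tag{11}
$$

*Both bounds also hold with $\mathcal R$ in place of $\mathcal B$.*

*Proof* Let $X$ be the closure of $\{\partial_\nu\varphi|_{\Sigma_C}:\varphi\in\mathcal F\}$ in $L^2(\Sigma_C)$. By (6) and (7), a control takes rest to rest if and only if it lies in $X^\perp$. The exact controls therefore form a translate of $X^\perp$. Let $u$ be the orthogonal projection of $\hat u$ onto this closed affine space. Then $u-\hat u\in X$.

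Identity (7) for $z=y-\hat y$ reads

$$
[z,\varphi](t)+\int_0^t\!\!\int_{\Gamma_C}(u-\hat u)\,\partial_\nu\varphi=[z,\varphi](0)-\int_0^t\!\!\int_\Omega r_1\varphi+\int_0^t\!\!\int_{\Gamma_D}r_2\,\partial_\nu\varphi . \tag{12}
$$

By Cauchy–Schwarz and (8), the right side has modulus at most

$$
\big(\kappa\sqrt T\|r_1\|+K\|r_2\|+\|r_3\|+\kappa\|r_4\|\big)\|\varphi\|_E .
$$

First take $t=T$. By (2), $|[z,\varphi](T)|\le(\|r_5\|+\kappa\|r_6\|)\|\varphi\|_E$. Hence

$$
\Big|\int_{\Sigma_C}(u-\hat u)\,\partial_\nu\varphi\Big|\le M\mathcal R\,\|\varphi\|_E\le C_oM\mathcal R\,\|\partial_\nu\varphi\|_{\Sigma_C}.
$$

Letting $\partial_\nu\varphi$ tend to $u-\hat u\in X$ gives $\|u-\hat u\|_{\Sigma_C}\le C_oM\mathcal R$.

For arbitrary $t$, (12), (6) and (8) give $\|(z,z_t)(t)\|_H\le M\mathcal R+K\|u-\hat u\|_{\Sigma_C}$. Finally, $\mathcal R\le\mathcal B$ by (5). □

*Remark 3.1* Every exact control $v$ satisfies $v-u\in X^\perp$, and so

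$$
\|v-\hat u\|_{\Sigma_C}^2=\|v-u\|_{\Sigma_C}^2+\|u-\hat u\|_{\Sigma_C}^2 .
$$

Up to the value of the constant, the control estimate of [5] thus holds for $v$ exactly when $v$ is within a multiple of $\mathcal B$ of $u$. In this sense Theorem 3.1 accounts for every case in which that estimate is true.

*Remark 3.2* The dependence of the constants on $d$ is raised as a question in [5, Sect. 5]. Let $\Omega$ be the unit ball, $\Gamma_C=\partial\Omega$ and $T>2$. Then (10) with $x_0=0$ allows $K^2=T+2$ and $C_o^2=1/(T-2)$. Also $\kappa\le2/\pi$, because $\Omega$ lies in a slab of width 2. Hence, in every dimension,

$$
\mathcal E_{\mathrm{gener}}(u)\le\sqrt{\frac{T+2}{T-2}}\;\mathcal B .
$$

The quadrature constants in $\mathcal B$ may still depend on $d$.

### 3.3 Extension to Classical Solutions

The state in Theorem 3.1 need not be classical. With a little room in the observation region, the printed estimate holds once "a given classical solution" is replaced by "some classical solution". The use of smooth cutoffs to obtain smooth controls follows Ervedoza and Zuazua [3].

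We need one regularity fact: the solution starting from rest with boundary values in $C_c^\infty(\Sigma)$ belongs to $C^\infty(\overline{Q_T})$. This follows from [4, Sect. 7.2.3] after subtracting a smooth extension of the boundary values that vanishes near $t=0$.

**Corollary 3.1** *In Theorem 3.1, let $\Gamma_C$ be open. Assume that an inequality of the form (9) holds on $\Gamma'\times(0,T')$ for some compact $\Gamma'\subset\Gamma_C$ and some $T'<T$. If (1)–(2) has a classical solution, then it has one that satisfies (11) with the constants doubled.*

*Proof* We first show that $X^\perp\cap C_c^\infty(\Sigma_C)$ is dense in $X^\perp$. Let $\overline{\mathcal F}$ be the energy completion of $\mathcal F$, to which $\partial_\nu$ extends by (8). Time translations preserve $\mathcal F$ and the energy. So there are nonnegative $\chi\in C_c^\infty(\Gamma_C)$ and $\eta\in C_c^\infty(0,T)$ such that $\int_{\Sigma_C}\chi\eta\,\partial_\nu\psi\,\partial_\nu\varphi$ is an equivalent inner product on $\overline{\mathcal F}$.

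Given $g\in X^\perp$, choose $g_n\in C_c^\infty(\Sigma_C)$ tending to $g$. The Riesz theorem gives $\psi_n\to0$ in $\overline{\mathcal F}$ with

$$
\int_{\Sigma_C}\chi\eta\,\partial_\nu\psi_n\,\partial_\nu\varphi=\int_{\Sigma_C}(g_n-g)\,\partial_\nu\varphi,\qquad\varphi\in\mathcal F .
$$

The functions $g_n-\chi\eta\,\partial_\nu\psi_n$ have compact support, belong to $X^\perp$ and tend to $g$.

Convolve them in time with a mollifier $\zeta$ of small support. By translation invariance, the result stays in $X^\perp$. It equals $\zeta*g_n-\chi\,\partial_\nu\Psi$, where

$$
\Psi(t)=\int\zeta(t-s)\,\eta(s)\,\psi_n(s)\,ds .
$$

Integration by parts in $s$ turns each power of the Dirichlet Laplacian into derivatives of the smooth kernel $\zeta(t-s)\eta(s)$. By elliptic regularity, $\Psi$ is smooth up to the boundary. This proves the density.

Now let $v$ be the control of a classical solution, and let $(y,u)$ be as in Theorem 3.1. Since $u-v\in X^\perp$, the control $u$ is a limit of exact controls $v+g$ with $g\in X^\perp\cap C_c^\infty(\Sigma_C)$. Their states are classical, and they converge to $y$ in the norm of $\mathcal E_{\mathrm{gener}}$ by (6)–(8). This proves the claim if $\mathcal B>0$. If $\mathcal B=0$, then $y=\hat y$ is already classical. □

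## 4 Sharpness of the Results

This section shows why the statement of [5] has to be changed and why observability has to enter the proof.

### 4.1 Counterexample for a Prescribed Control

Let $\Omega=(0,1)$, $\Gamma_C=\{1\}$ and $y^0=y^1=0$, and let $T>2$ be arbitrary. Both (B) and the geometric control condition hold. The control of minimal norm is $0$, and its state is classical.

We use the following case of [13, Theorem 4.1]. The space $V$ of $\tanh$ networks with one hidden layer of arbitrary width approximates every function in $C^\infty(\mathbb R^2)$ in the $C^k$ norm on compact sets, for each $k$.

**Proposition 4.1** *In this setting, fix any training dataset and any integer $k\ge0$.*

1. *The network $\hat y=0$ has identically zero residuals, but (1)–(2) has a smooth solution whose control has norm 1.*
2. *There are $\hat y_n\in V$ with $\mathcal L=0$ whose six residuals tend to zero in $C^k$, while $\|\hat u_n\|_{\Sigma_C}\to1$.*

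*Proof* Take a nonzero $F\in C_c^\infty(\mathbb R)$ supported in $(1,T-1)$, and set

$$
w(x,t)=F(t+x)-F(t-x).
$$

Then $\Box w=0$ and $w(0,t)=0$. On $\overline\Omega$, the function $w$ vanishes for $t$ near $0$ and near $T$. Its control $F(t+1)-F(t-1)$ is supported in $(0,T)$ and is nonzero, since $F$ is not 2-periodic. Scaling $F$ so that this control has norm 1 proves part 1.

Let $S$ be the linear map that lists the residuals of a function at all training nodes. It is continuous on $C^{k+2}(\overline{Q_T})$, and $Sw=0$. The space $S(V)$ is finite-dimensional, so $S$ has a continuous linear right inverse $J:S(V)\to V$. Choose $v_n\in V$ tending to $w$ in $C^{k+2}(\overline{Q_T})$. Following a standard interpolation device (see [2]), put $\hat y_n=v_n-JSv_n$. Then $S\hat y_n=0$ and $\hat y_n\to w$ in $C^{k+2}(\overline{Q_T})$, which proves part 2. □

All these networks are global minimizers of the loss. Part 1 refutes [5, Theorem 3.1] for an arbitrary classical solution. In part 2 we have $\mathcal B\to0$, whether $C_{q,i}$ is the least constant in (4) or the usual multiple of a $C^k$ norm of $r_i^2$. Part 2 therefore refutes the theorem for the control of minimal norm.

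The faulty step is the first inequality in [5, (26)]. The cost bound [5, (19)] holds for a suitably chosen control joining two states. It is applied there to $u-\hat u$, which need not be such a control.

### 4.2 Necessity of Observability

The density assumption below is a form of approximate controllability. Properties of this kind come from Holmgren's theorem for large $T$ and involve no condition on rays.

**Proposition 4.2** *Let $\Gamma_C$ be open. Assume that the states reached at time $T$ from rest, with controls in $C_c^\infty(\Sigma_C)$, are dense in $L^2(\Omega)\times L^2(\Omega)$. Suppose there is $C$ such that, for zero initial data, every $\hat y\in C^2(\overline{Q_T})$ admits an exact control $u$ with $\|u-\hat u\|_{\Sigma_C}\le C\mathcal R$. Then an inequality of the form (9) holds on $\Gamma_C\times(0,T+\delta)$ for every $\delta>0$.*

*Proof* Fix $\varphi\in\mathcal F$. Choose smooth solutions $\hat y_n$ of (1), starting from rest, whose final states tend to $(\varphi_t(T),0)$ in $L^2\times L^2$. Their residual sums $\mathcal R_n$ tend to $\|\varphi_t(T)\|_\Omega$. By (7),

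$$
\int_{\Sigma_C}\hat u_n\,\partial_\nu\varphi\to\|\varphi_t(T)\|_\Omega^2 .
$$

Exact controls for zero data lie in $X^\perp$, so this integral is at most $C\mathcal R_n\|\partial_\nu\varphi\|_{\Sigma_C}$. Thus $\|\varphi_t(T)\|_\Omega\le C\|\partial_\nu\varphi\|_{\Sigma_C}$. Applying this to the time translates of $\varphi$ gives

$$
\int_T^{T+\delta}\|\varphi_t\|_\Omega^2\,dt\le\delta C^2\|\partial_\nu\varphi\|_{\Gamma_C\times(0,T+\delta)}^2 .
$$

Write $\varphi_t=\sum a_k\cos(\omega_kt+\beta_k)e_k$, so that $\|\varphi\|_E^2=\sum a_k^2$. The left side is at least

$$
\frac12\sum_k a_k^2\Big(\delta-\frac{|\sin\omega_k\delta|}{\omega_k}\Big).
$$

Since $\omega_k\ge\omega_1>0$, this is at least a positive constant times $\|\varphi\|_E^2$. □

## 5 Conclusions

For an exactly controllable wave equation, training and quadrature errors bound the distance from a PINN to the set of exact solutions. An orthogonal projection selects the solution, and Green's identity bounds the errors in both control and state. In general, the same quantities do not bound the distance to a solution fixed before training.

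Two questions are not treated here:

* To approximate the control of minimal norm, which is the exact control lying in $X$, one must also make $\operatorname{dist}(\hat u,X)$ small. How can this be enforced efficiently in high dimension?
* The constants $C_{q,i}$ depend on the trained network. Which restrictions on its parameters keep the quadrature terms small while allowing the residuals to tend to zero?
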